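# Eliminable Decision Scenarios: Backward Induction or Quantum Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

An influence diagram with linearly ordered decisions is solved by eliminating the decisions one at a time. If there is no linear order, and each decision must be made from its own observations, this may or may not be possible. We determine when it is, for diagrams with any number of additive utility functions, with hidden variables, and with signalling through chance variables.

The answer is a polynomial-time test on the graph. If a diagram passes, elimination finds a strategy that no shared entanglement, and no nonsignalling correlation, can improve. If it fails, entanglement is strictly useful in some realization. Moreover, on that one graph the classical optimum is NP-hard to compute and the entangled optimum is uncomputable. The decomposition of the utility is decisive: there are minimal failing diagrams with arbitrarily many utility functions, and passing diagrams that agree with no linear order.

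## 1 INTRODUCTION

Much of the appeal of influence diagrams is that the graph shows how a problem can be solved before any numbers are supplied. The standard methods assume that the decisions are linearly ordered and that nothing is forgotten. [Nielsen and Jensen, 1999] relaxed the first assumption. They introduced *partial influence diagrams* (PIDs) and asked when all admissible linear orders give the same optimal strategy. Their analysis traces which utility functions and observations bear on each decision.

A partial order can also be taken literally, so that each decision is made knowing its own predecessors and nothing else. Every PID then describes a partially nested team [Ho and Chu, 1972], and two questions arise. The first is computational. Can the decisions still be eliminated one at a time? Solubility [Lauritzen and Nilsson, 2001] is a sufficient condition, and particular structures with two decisions are NP-hard [Tsitsiklis and Athans, 1985], [Papadimitriou and Tsitsiklis, 1986].

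The second question concerns the model. Do the observations determine what the decision makers can achieve, or can they do better by sharing entangled particles? [Brandenburger and La Mura, 2016] show that entanglement is useless under perfect recall and can be useful without it. Further examples appear in [Deshpande and Kulkarni, 2022] and [Anantharam, 2025], and the corresponding relaxations are surveyed in [Saldi and Yüksel, 2022]. [Nguyen Truong et al., 2013] ask for a characterization of the control circuits in which entanglement helps.

In this paper we show that, as questions about the graph, the two have the same answer (Theorem 1). Two rules enlarge the graph until it reveals one of two obstructions or no longer changes. Without an obstruction, elimination is optimal even among nonsignalling strategies. With one, the graph can simulate every two-player game or every channel coding problem. We use two conventions. A decision that sees another decision directly also sees its observations, and entanglement may be measured where observations are made as well as where decisions are made.

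Section 2 defines diagrams and strategies. Section 3 gives the rules and proves the characterization, and Section 4 describes the algorithms.

## 2 INFLUENCE DIAGRAMS

A *diagram* $\mathcal I$ is a directed acyclic graph of chance variables, decision variables and value nodes. Value nodes have no children. The chance parents of a decision $D$ form the set $\mathrm{obs}(D)$. We assume neither a linear order nor no-forgetting.

An arc $E\to D$ between decisions is allowed only if $\mathrm{obs}(E)\subseteq\mathrm{obs}(D)$. Since $D$ can then recompute a deterministic choice at $E$, we delete such arcs. A PID is covered by letting $\mathrm{obs}(D)$ consist of all chance variables that precede $D$ in its partial order.

A *realization* specifies finite state spaces, a conditional probability function for each chance variable, and a real utility function for each value node. The total utility is the sum of these functions.

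Let $\bar{\mathcal I}$ be $\mathcal I$ without the arcs into decisions. For decisions $E\neq D$, write $E\prec D$ if $\mathcal I$ has a directed path from $E$ to $D$. Put

$$F(D)=\bigcup_{E\preceq D}\big(\{E\}\cup \mathrm{obs}(E)\big).$$

This is $D$ together with all that would be known at $D$ if nothing were forgotten. A union of such sets is an *initial set*.

Walks are taken in $\bar{\mathcal I}$, may traverse arcs in either direction, and may repeat nodes. An interior node is a *collider* if both its arcs point into it, and a *fork* if both point out. A walk is *open given $F$* if its colliders lie in $F$ and its other interior nodes lie outside $F$. We use three facts.

- **(P1)** A decision with a directed path to a member of an initial set belongs to that set.
- **(P2)** If $D\not\prec C$, no chance descendant of $D$ lies in $F(C)$.
- **(P3)** Let $F$ be initial, and let $X$ be a decision or a member of $F$. Then all interior nodes of a walk from $X$ that is open given $F$ are chance variables.

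The first two follow from the definitions. For (P3), an interior value node would be a collider outside $F$. An interior decision would be a fork, hence outside $F$. But the walk back towards $X$ gives a directed path from it to a chance variable in $F$, contradicting (P1).

### 2.1 EVALUATION

A *strategy* $q(d\mid c)$ gives a distribution on the configurations $d$ of the decisions for each configuration $c$ of the chance variables.

**Definition 1.** We distinguish three classes of strategies.

- A *classical* strategy is a mixture of deterministic ones, in which each $D$ is a function of $\mathrm{obs}(D)$.
- An *entangled* strategy uses a finite-dimensional quantum state with one share for each variable. The share of a chance variable $X$ is measured in a way that depends only on the state of $X$. The outcome, called its *tag*, goes to the decisions observing $X$. The share of $D$ is measured in a way that depends only on $\mathrm{obs}(D)$ and their tags, and the outcome is the decision.
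- A strategy is *nonsignalling* if its marginal on each set $\Delta$ of decisions depends only on $\bigcup_{D\in\Delta}\mathrm{obs}(D)$.

Each class is contained in the next. Measuring at the places where inputs arrive is the convention used for relativistic quantum tasks [Kent, 2012]. Classically it adds nothing, since everyone who receives a tag could compute it from shared randomness.

For a PID, the nonsignalling strategies are exactly those that can be carried out under every admissible linear order. In one direction, apply the chain rule along the order. In the other, take an order that starts with $\Delta$ and its predecessors.

Expected utilities are computed under

$$P_q(c,d)=q(d\mid c)\prod_{X\text{ chance}}P(X\mid \mathrm{pa}(X)).$$

Their suprema over the three classes are denoted $V_c\le V_e\le V_n$.

**Example 1.** Let $X,Y$ be independent fair bits, let $\mathrm{obs}(A)=\{X\}$ and $\mathrm{obs}(B)=\{Y\}$, and let the utility be $\mathbf 1[A\oplus B=XY]$. Every linear order with no-forgetting gives the value 1. Taken literally, the diagram has $V_c=3/4$ and $V_e\ge\cos^2(\pi/8)>3/4$ [Clauser et al., 1969]. □

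Let $P_0$ be the Bayesian network on $\bar{\mathcal I}$ in which the decisions are uniformly distributed.

**Lemma 1.** *Let $q$ be nonsignalling. Then $P_q$ is a probability distribution. Let $S$ be a set of variables, and let the initial set $F$ contain every decision that lies in $S$ or has a directed path to $S$ in $\bar{\mathcal I}$. Then $P_q(S\mid F)=P_0(S\mid F)$ wherever $P_q(F)>0$.*

*Proof.* Let $\mathcal A$ consist of $F\cup S$ and its ancestors in $\mathcal I$. Its decisions are exactly the set $\Delta$ of decisions in $F$. Sum out the other variables in reverse topological order. When a chance variable is reached, its observers are gone, so the remaining marginal of $q$ does not depend on it and its probability function sums to 1. Summing out a decision marginalizes $q$.

What remains is a constant times $q_\Delta\, P_0(\mathcal A)$, and $q_\Delta$ is a function of $F$. The case $F=S=\emptyset$ gives total mass 1. □

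## 3 DECISION PROBLEMS WITHOUT A LINEAR ORDER

### 3.1 SATURATION - EXAMPLES AND RULES

**Definition 2.** A value node is *relevant* for $D$ if $\bar{\mathcal I}$ has a directed path from $D$ to it. Let $X$ be a chance variable in $F(D)$, or a decision other than $D$ with $D\not\prec X$. Then $X$ *matters to* $D$ if some walk from $X$ to a value node relevant for $D$ is open given $F(D)$.

The chance variables that matter to $D$ form the set $K(D)$. A member of $K(D)\setminus\mathrm{obs}(D)$ is a *forgotten variable*.

Notice that the colliders on such a walk belong to $K(D)$.

**Example 2.** Consider a Markov decision process with arcs $S_t,D_t\to S_{t+1}$, utilities $\psi_t(S_t,D_t)$ and $\mathrm{obs}(D_t)=\{S_t\}$. Here $K(D_t)=\{S_t\}$, so there is no forgotten variable. If the value nodes are merged into one, $S_1$ becomes a forgotten variable for $D_2$. □

**Example 3.** Let $\mathrm{obs}(A)=\{X\}$ and $\mathrm{obs}(B)=\{Y\}$, with utilities $\psi_1(X,A)$, $\psi_2(A,B)$ and $\psi_3(B,Y)$. No value node has the parents needed for Example 1. However, $\psi_1$ can force $A$ to include a copy of $X$ in its choice, and $\psi_3$ can do the same for $B$ and $Y$. In effect, $\psi_2$ then has four parents. □

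**Rule 1.** *If $X\in K(D)$, add arcs from $X$ to all children of $D$.*

**Example 4.** Let $A\to Z\leftarrow B$ and $Z\to\psi$, with $Z$ unobserved. As $Z$ can hold a copy of both decisions, any function of $A$ and $B$ can serve as a utility. □

Two decisions are *neighbours* if they are parents of a common value node.

**Rule 2.** *If a decision $E$ matters to $D$ and is not its neighbour, add a value node with parents $D$ and $E$.*

Rule 1 adapts the recursion for required variables in [Nielsen and Jensen, 1999]. The condition in Rule 2 is related to strategic relevance [Koller and Milch, 2003]. Both rules are applied only while there is no forgotten variable. They then preserve acyclicity, the order $\prec$ and the sets $F(D)$.

A diagram is *saturated* if it has no forgotten variable and the rules add nothing. In a saturated diagram, Rule 1 gives

$$K(C)\cap F(C')\subseteq K(C')\qquad\text{for neighbours }C,C'. \tag{1}$$

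**Definition 3.** A *Bell chain* in a saturated diagram is a sequence of decisions $C_0,\dots,C_k$, consecutive ones being neighbours, together with chance variables

$$X\in K(C_0)\setminus\mathrm{obs}(C_k),\qquad Y\in K(C_k)\setminus\mathrm{obs}(C_0),$$

such that $X,Y\in\mathrm{obs}(C_i)$ for $0<i<k$. A diagram is *eliminable* if applying the rules leads to a saturated diagram without a Bell chain.

Theorem 1 will show that the verdict does not depend on the order in which the rules are applied. By (1), every Bell chain satisfies

$$X\in K(C_{i-1}),\quad Y\in K(C_i)\qquad(1\le i\le k). \tag{2}$$

**Example 5.** Let $C_0$ observe $X$, let $C_k$ observe $Y$, and let $C_1,\dots,C_{k-1}$ observe both. The utilities $\psi_i(X,Y,C_{i-1},C_i)$ give a Bell chain. Deleting any one of them leaves an eliminable diagram. Hence no test that examines a bounded number of value nodes at a time is complete. □

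**Example 6.** Take the PID with arcs $X_1\to B_1\to A_2$ and $X_2\to B_2\to A_1$, and utilities $\psi_i(X_i,A_i,B_i)$. It is eliminable, with $K(B_i)=\{X_i\}$ and $K(A_i)=\emptyset$. Yet every admissible linear order reveals $X_i$ to $A_i$ for some $i$. With fair bits and $\psi_i=\mathbf 1[A_i=X_i]$, each linear order has value at least $3/2$, whereas $V_c=1$. □

### 3.2 ELIMINATION

**Proposition 1.** *In every realization of a saturated diagram without a Bell chain, $V_n$ is attained by a deterministic strategy in which each decision $D$ is a function of $K(D)$.*

*Proof.* Call a decision *active* if some value node is relevant for it. We use induction on the number of active decisions. If there are none, all strategies have the same value by Lemma 1.

Otherwise, let $\mathrm{an}\,K(D)$ consist of $K(D)$ and its ancestors in $\mathcal I$. Among the active decisions, consider those that maximize $(|\mathrm{an}\,K(D)|,|K(D)|)$ lexicographically, and choose a $\prec$-maximal one, $D$. Let $\Psi$ be its set of relevant value nodes and $N$ its set of neighbours.

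*(a) $D$ is not an ancestor of a member of any $K(C)$.* Otherwise $\mathrm{an}\,K(C)$ would contain both $\mathrm{an}\,K(D)$ and $D$. Since $D\notin\mathrm{an}\,K(D)$, this contradicts the choice of $D$.

*(b) If $C\in N$, then $K(C)\subseteq K(D)$ and $D\not\prec C$.* If neither set contained the other, then by (1) the pair $C,D$ would be a Bell chain. The choice of $D$ therefore gives the inclusion. If $D\prec C$, then (1) gives equality, contradicting $\prec$-maximality.

*(c) If some $\psi\in\Psi$ is relevant for $C$, then $D\not\prec C$.* Suppose $D\prec C$. On a directed path in $\bar{\mathcal I}$ from $D$ to $\psi$, the last node in $F(C)$ matters to $C$. By (a) this node is $D$. Rule 2 gives $C\in N$, contradicting (b).

*(d) Let $\psi\in\Psi$, and let $F$ be the union of the sets $F(C)$ such that $\psi$ is relevant for $C$. If $X\in F$ has a walk to $\psi$ that is open given $F$, then $X\in K(D)\cup N\cup\{D\}$.*

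Use induction on the length of the walk. Its colliders then lie in $K(D)$, so it is open given $F(D)$. If $X$ is a decision other than $D$, then $D\not\prec X$ by (c), so $X$ matters to $D$ and lies in $N$. If $X$ is a chance variable in $F(D)$, it lies in $K(D)$.

It remains to consider a chance variable $X\in F(C)$, where $\psi$ is relevant for $C$ and $C\notin F(D)$. By (P1), a directed path from $C$ to $\psi$ avoids $F(D)$. With (c), this shows that $C$ matters to $D$, so $C\in N$.

If the walk has a collider outside $F(C)$, cut it at the first one, $W$. Since $W\in K(D)$, Rule 1 lets us continue from $W$ through a child of $D$ along a directed path to $\psi$. By (c) and (P2), this continuation avoids $F(C)$. In either case we have a walk from $X$ to $\psi$ that is open given $F(C)$. Thus $X\in K(C)\subseteq K(D)$, which proves (d).

Put $T=F\cap(K(D)\cup N\cup\{D\})$. A walk from $F\setminus T$ to $\psi$ that is open given $T$ would, from its last node in $F\setminus T$ onwards, be open given $F$. So (d) says that $T$ d-separates $\psi$ from $F\setminus T$. By soundness of d-separation [Geiger et al., 1990] and Lemma 1, the functions $\psi$ and $\hat\psi=\mathbb E_{P_0}[\psi\mid T]$ have the same expectation under every nonsignalling strategy. (On null configurations $\hat\psi$ is arbitrary.) Define

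$$\varphi=\sum_{\psi\in\Psi}\hat\psi,\qquad \psi^*=\max_D\varphi. \tag{3}$$

Let $\mathcal I^*$ be the diagram in which $\Psi$ is replaced by one value node $\psi^*$ with parents $K(D)\cup N$. Its sets are denoted $K^*(C)$.

By (a), $D$ is inactive in $\mathcal I^*$. If $\psi^*$ is relevant for $C$, then either $C\in N$, or $C$ has a directed path in $\bar{\mathcal I}$ to $K(D)$. In the second case all of $\Psi$ is relevant for $C$ by Rule 1. In both cases (c) applies to $C$, and $C$ was active before. So $\mathcal I^*$ has fewer active decisions.

*(e) If $X$ matters to $C$ in $\mathcal I^*$, then $X$ matters to $C$ in $\mathcal I$, or $X,C\in N$.*

Only walks ending in an arc $Y\to\psi^*$ need attention. If $Y\in K(D)$, replace this arc by a directed path through a child of $D$ to a member of $\Psi$ relevant for $C$. The walk stays open by (c) and (P2). If $Y\in N$, then $Y=X$ by (P3). Now either $C\in N$, or a common value child of $X$ and $D$ is relevant for $C$, and the arc from $X$ to this child is the required walk.

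*(f) $\mathcal I^*$ is saturated and has no Bell chain.*

By (e), $K^*(C)\subseteq K(C)$. So there is no forgotten variable, and by (b) Rule 1 adds nothing.

Suppose a decision $X$ matters to $C$ in $\mathcal I^*$. Then $C\ne D$. Also $X\neq D$, since an open walk from $D$ would begin with a directed path to a value node or to a collider in $K(C)$, and neither exists. By (e), either $X,C\in N$, or they have a common value child in $\mathcal I$. If this child lies in $\Psi$, then $X,C\in N$ by (d). In every case they are neighbours in $\mathcal I^*$, so Rule 2 adds nothing.

Finally, take a Bell chain in $\mathcal I^*$. Whenever $C_{i-1}$ and $C_i$ both lie in $N$, (2) and (b) show that $D$ observes both variables of the chain. Inserting $D$ at all such places gives a Bell chain in $\mathcal I$, a contradiction. This proves (f).

By induction, $\mathcal I^*$ has an optimal strategy $\delta$ in which each $C$ is a function of $K^*(C)$. By (b), the decisions in $N$ are functions of $K(D)$. Substitute them in $\varphi$, and redefine $\delta_D$ as a function of $K(D)$ that attains the maximum in (3). By (a), this changes no other decision and no utility in $\mathcal I^*$. For every nonsignalling $q$, the expected utilities now satisfy

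$$\mathrm{EU}_{\mathcal I}(q)\le \mathrm{EU}_{\mathcal I^*}(q)\le \mathrm{EU}_{\mathcal I^*}(\delta)=\mathrm{EU}_{\mathcal I}(\delta).\qquad\square$$

### 3.3 SIMULATION OF THE RULES

We next show that whatever can be expressed in the enlarged diagram can be expressed in the original one.

**Definition 4.** $\mathcal I$ *simulates* $\mathcal I'$ if, for every realization of $\mathcal I'$ and every $\varepsilon>0$, some realization of $\mathcal I$ has the same $V_c$ and $V_e$ up to $\varepsilon$. For rational data it must be computable in polynomial time, the diagrams being fixed.

Simulation is transitive. Below, $B\ge1$ bounds the sum of the absolute values of the utilities to be simulated. A *register* is an extra component of the state of a chance variable. Different visits of a walk to the same variable use different registers.

The next proof uses sums at colliders and an indexing device, as in [van Merwijk et al., 2022]. Here the registers may be seen by decisions that must remain ignorant. We therefore make the signals arbitrarily weak and compensate in the utility.

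**Lemma 2.** *If $K(D)\subseteq\mathrm{obs}(D)$ and $X$ matters to $D$, then $\mathcal I$ simulates the diagram with an additional value node $\varphi(X,D)$.*

*Proof.* After adding a constant, which we subtract again at the end, we may assume $\varphi\ge0$. Take a walk from $X$ to $\psi$ as in Definition 2, and a directed path from $D$ to $\psi$.

If $X\in F(D)$, put $F=F(D)$. Otherwise put $F=F(D)\cup F(X)$. In this second case $X$ is a decision incomparable with $D$, and its walk is a directed path by (P1). By (P2), both walks are open given $F$.

*Probes.* Consider either walk, and let $Z$ be its first node. Identify the states of $Z$ with distinct nonzero vectors in $\mathbb F_2^\ell$, with $\ell$ minimal. We construct an *offset* $o\in\mathbb F_2^\ell$ and, for each state $z$, a function $\theta_z$ of the parents of $\psi$. If the walk is a single arc, put $o=0$ and $\theta_z=\mathbf 1[Z=z]$.

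Otherwise, give each interior visit a register in $\mathbb F_2^\ell$. Give $Z$ one too if the first arc points into $Z$. A register at a fork is uniform. Every other register is the sum of the adjacent registers whose arcs on the walk point into it. To the first register we also add a noise term $\sigma$. With probability $1-\eta$ it is uniform, and with probability $\eta$ it is uniform subject to $\sigma\cdot Z=0$. This is possible because the first register is at $Z$ or at a child of $Z$.

Let $f_1,\dots,f_r$ be the values at the forks, where possibly $r=0$. The registers lying in $F$ are

$$\sigma+f_1,\quad f_1+f_2,\quad\dots,\quad f_{r-1}+f_r.$$

They are uniform whatever $\sigma$ and $Z$ are. Let $o$ be their sum and $t$ the last register on the walk, so that $t=\sigma+o$. Put $\theta_z=\eta^{-1}(-1)^{t\cdot z}$. Since the mean of $(-1)^{\sigma\cdot z}$ given $Z$ is $\eta\,\mathbf 1[Z=z]$, we have

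$$\mathbb E_{P_0}[\theta_z\mid F]=(-1)^{o\cdot z}\,\mathbf 1[Z=z]. \tag{4}$$

*The realization.* Place a probe $(\theta,o)$ for the original state of $X$. Let $D$ choose a pair $(d,s)$, where $d$ is its original choice and $s$ is a guess of $o$. Place a probe $\theta'$ for this pair on the directed path from $D$, where the offset is 0. All original functions read only the original components. Add to $\psi$ the term

$$\sum_{x,d,s}\theta_x\,\theta'_{(d,s)}\,(-1)^{s\cdot x}\,\varphi(x,d). \tag{5}$$

Regard each register as a separate chance variable, observed together with its host. Its only possible parents are other registers, $X$ and $D$, so by (P1) Lemma 1 applies. Under $P_0$ the probes are independent given $F$. Hence (4) shows that, under any nonsignalling strategy, (5) has the same expectation as

$$(-1)^{(s+o)\cdot X}\varphi(X,d),$$

where $(d,s)$ is now the actual choice. This is at most $\varphi(X,d)$, with equality if $s=o$. The registers that make up $o$ lie in $K(D)\subseteq\mathrm{obs}(D)$, so $D$ can choose $s=o$. Thus neither $V_c$ nor $V_e$ decreases.

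Conversely, the value of any strategy is at most its expectation of the total utility being simulated. With probability at least $1-2\eta$, the noise terms are drawn from the uniform distribution. Setting $\eta=0$ in the probability functions therefore changes this expectation by at most $4\eta B$. With $\eta=0$ the registers do not depend on the other components, and they amount to shared randomness. Dropping $s$ then gives a strategy of the same class for the simulated realization. It suffices to take $\eta\le\varepsilon/(4B)$.

The number of registers is fixed and each has polynomially many states, so the construction takes polynomial time. □

**Proposition 2.** *A diagram simulates every diagram obtained from it by the rules.*

*Proof.* Rule 2 is covered by Lemma 2. For Rule 1, Lemma 2 lets us assume that there is a value node with parents $X$ and $D$. Let $D$ append a report $\hat x$ to its choice, and let its children read $\hat x$ in place of $X$. Let the value node charge $2B$ when $\hat x\ne X$. Since $X\in\mathrm{obs}(D)$, truthful reporting reproduces every strategy.

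Conversely, fix a strategy and compare the joint distribution with the one in which the children read $X$ itself. Both distributions and utilities agree on the configurations with $\hat x=X$. So a false report has the same probability $p$ under both. False reports gain at most $2Bp$, and they cost $2Bp$. □

### 3.4 BELL CHAINS AND FORGOTTEN VARIABLES

In a *game*, two separated players receive random questions $x,y$, return answers $a,b$, and obtain a payoff $g(x,y,a,b)\in[0,1]$. All sets are finite.

**Proposition 3.** *If a saturated diagram has a Bell chain, then for every game with independent questions it has a realization in which $V_c$ and $V_e$ are the classical and entangled values of the game.*

*Proof.* Shorten the chain so that its decisions are distinct. Let $X$ and $Y$ be the questions, and give all variables other than $X,Y,C_0,\dots,C_k$ a single state. Let $C_0$ choose $a$, let $C_k$ choose $b$, and let each intermediate $C_i$ choose a pair $(a_i,b_i)$.

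Choose a common value child $\psi_i$ of $C_{i-1}$ and $C_i$. By (2) and Rule 1, $X$ and $Y$ are among its parents. If $k=1$, put $\psi_1=g$. Otherwise let $\psi_1$ pay $g(X,Y,a_1,b_1)$, and let each $\psi_i$ charge 1 if $C_{i-1}$ and $C_i$ disagree on an answer that both give. All other utilities are zero.

The total utility is at most $g(X,Y,a,b)$, with equality when all agree. The tags of single-state variables can be produced in advance. So $X$ with $C_0$, and $Y$ with $C_k$, act as two separated players, which gives the upper bounds. Conversely, any strategy for the game can be run at $X$ and $Y$, with the answers as tags. Classically, the decisions compute these tags themselves. □

In a *coding problem*, a uniform message in $\mathbb Z_m$ is to be sent by one use of a finite noisy channel. Its classical and entangled values are the suprema of the probability of correct decoding, without and with shared entanglement.

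**Proposition 4.** *If a diagram has a forgotten variable, then for every coding problem it has a realization in which $V_c$ and $V_e$ are the two values of the problem.*

*Proof.* Let $X\in K(D)\setminus\mathrm{obs}(D)$, with a walk to $\psi$ as in Definition 2. The state spaces consist only of the components described below.

Give $X$ and each interior visit a register in $\mathbb Z_m$. Forks draw uniform values, and so does $X$ if the first arc points out of it. A collider holds the value of its later neighbour on the walk minus that of its earlier neighbour. Every other register copies its parent on the walk. Call the registers at $X$ and at the colliders *pieces*. They are independent and uniform, they are the only registers of the walk in $F(D)$, and their sum is the last register $t$.

The decision $D$ guesses $t$. Its guess is copied along a directed path to $\psi$, which pays 1 if the guess is correct. All other payoffs are zero.

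A *line* is a directed path in $\bar{\mathcal I}$ from a decision preceding $D$, its *sender*, to a chance variable. A decision *hears* a line if it observes a variable on it. Given a set of lines, a piece *reaches* a decision if the decision observes it, or hears a line in the set whose sender the piece reaches.

With all lines, every piece reaches $D$. Take a minimal set $\mathcal L$ with this property. Since $D$ does not observe $X$, it hears some $\lambda\in\mathcal L$, with sender $E$ say. Let $J$ be the set of pieces that do not reach $D$ using $\mathcal L'=\mathcal L\setminus\{\lambda\}$. It is nonempty by minimality. Each of its members reaches $E$ using $\mathcal L'$, since its route to $D$ must use $\lambda$.

Each line in $\mathcal L$ gets its own registers and its own component of the sender's choice. On lines in $\mathcal L'$ this component has room for all pieces and is copied exactly. On $\lambda$ it is a channel input. The first chance variable on $\lambda$ holds the channel output, and the others copy it.

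Given a code, forward the pieces along $\mathcal L'$ and let $E$ encode the sum of the pieces in $J$. Then $D$ decodes and adds the remaining pieces. This attains the success probability of the code.

Conversely, take a classical or entangled strategy. Choose $u\in J$ and fix the values of all other pieces. Call a decision *informed* if $u$ reaches it using $\mathcal L'$. Call a chance variable informed if it holds $u$ or lies on a line in $\mathcal L'$ with an informed sender. Then $E$ is informed and $D$ is not.

An uninformed node of $F(D)$ depends only on fixed pieces, uninformed nodes and the channel output. No node of $F(E)$ lies on $\lambda$. We can therefore run the strategy in three stages:

- The uninformed nodes of $F(E)$ are run in advance, and their outcomes are given to both parties.
- The encoder, knowing $u$, runs the informed nodes of $F(E)$.
- The decoder, knowing the channel output, runs the remaining uninformed nodes of $F(D)$.

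This is a code of the same class for $u$, with the same conditional success probability. Averaging over the fixed pieces gives the upper bounds. □

We shall use two published results.

**(A)** There is a channel over which six messages can be sent without error with entanglement, but at most five without it [Cubitt et al., 2010, Theorem 2 and Figure 2].

**(B)** From a Turing machine one can compute a game with rational question probabilities and payoffs in $\{0,1\}$, with the following properties [Ji et al., 2020]. If the machine does not halt, the entangled value is at most $1/2$. If it halts, there is a perfect finite-dimensional strategy that is projective and consistent.

Call $\{(x,a),(y,b)\}$ a *losing pair* if $(x,y)$ has positive probability and $g(x,y,a,b)=0$. In the halting case, restriction to the support of the state gives projections $\Pi_{x,a}$ on one nonzero space, for the questions of both players. They satisfy $\sum_a\Pi_{x,a}=1$, and $\Pi_{x,a}\Pi_{y,b}=0$ for each losing pair.

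The next construction combines the codes of [Cubitt et al., 2010] with the game graphs of [Mančinska et al., 2016]. A related reduction for independent set games is in [Mančinska et al., 2025]. We give a proof because we need arbitrary shared states and vanishing rather than zero error.

**Lemma 3.** *From a Turing machine one can compute a coding problem whose entangled value is 1 if and only if the machine halts.*

*Proof.* Take the game in (B), with disjoint question sets for the two players. Give each question $x$ a twin $\bar x$ with the same answers, and put $\bar{\bar x}=x$. The messages are the $m$ questions and twins. The channel inputs are the pairs $(x,a)$. The outputs are the following sets of inputs:

- the sets $[x]=\{(x,a): a\text{ an answer}\}$;
- the sets $[x,a]=\{(x,a)\}\cup\{(\bar x,a'):a'\ne a\}$;
- the losing pairs.

The channel returns a uniformly random output containing its input.

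Suppose the machine halts, and put $\Pi_{\bar x,a}=\Pi_{x,a}$. The parties share a maximally entangled state. To send $x$, the encoder measures the transposes of the $\Pi_{x,a}$ and enters $(x,a)$. The decoder's state is then supported on $\Pi_{x,a}$. The projections belonging to any one output are mutually orthogonal, so decoding is perfect.

Conversely, take a sequence of codes with error tending to 0, and write $\approx$ for a difference tending to 0. By dilation we may assume a pure state $\xi$ and projective measurements. Let $S_{i,v}$ be the encoder's projection for input $v$ on message $i$, and $R_{o,i}$ the decoder's projection for message $i$ on output $o$. Then

$$S_{i,v}\xi\approx R_{o,i}S_{i,v}\xi\qquad(v\in o). \tag{6}$$

Put $S_{i,o}=\sum_{v\in o}S_{i,v}$ and $p(o)=\sum_i\|S_{i,o}\xi\|^2$. By (6),

$$\sum_i\|S_{i,o}\xi-R_{o,i}\xi\|^2\approx1-p(o).$$

In particular $\limsup p(o)\le1$. The $m$ sets $[x]$ have total weight $m$, so each has $p\approx1$. The sets $[x,a]$ and $[\bar x,a]$ partition $[x]\cup[\bar x]$, so they too have $p\approx 1$. For these two kinds of output we get

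$$S_{i,o}\xi\approx R_{o,i}\xi. \tag{7}$$

We now play the game. On question $x$, the first player tests $S_{1,[x]},S_{2,[x]},\dots$ until a test $i$ succeeds, and then measures the $S_{i,(x,a)}$ to obtain $a$. On question $y$, the second player measures the $R_{[y],j}$ to obtain $j$, and then tests $R_{[y,b],j}$ for successive $b$ until a test succeeds. If no test succeeds, a player answers arbitrarily. The operators of the successful outcomes are

$$L=S_{i,(x,a)}\prod_{i'<i}(1-S_{i',[x]}),\qquad M=R_{[y,b],j}\prod_{b'<b}(1-R_{[y,b'],j})\;R_{[y],j},$$

with the factors ordered as the tests are performed.

By (7), a product of such tests applied to $\xi$ can be moved to the other party, in reverse order. The $R_{[x],i'}$ are mutually orthogonal, so (6) gives $L\xi\approx S_{i,(x,a)}\xi$. The encoder's projections for a fixed $j$ commute, so $M\xi\approx M^*M\xi\approx S_{j,(y,b)}\xi$. Since $p([x])\approx p([y])\approx1$, both players have a successful outcome with probability tending to 1.

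Let $v=(x,a)$ and $w=(y,b)$ form a losing pair $o$. The outcomes $(i,a)$ and $(j,b)$ have joint probability

$$\|ML\xi\|^2\approx\langle S_{i,v}\xi,M^*M\xi\rangle\approx\langle S_{i,v}\xi,S_{j,w}\xi\rangle.$$

The last expression is 0 if $i=j$. If $i\ne j$ it tends to 0 by (6), because $R_{o,i}R_{o,j}=0$. So the game has entangled value 1, and the machine halts. □

We can now state the characterization. In the complexity statements the diagram is fixed, and the input is a realization with explicit state spaces and rational tables.

**Theorem 1.** *For every diagram $\mathcal I$, the following are equivalent.*

*i) $\mathcal I$ is eliminable.*

*ii) $V_n=V_c$ in every realization.*

*iii) $V_e=V_c$ in every realization.*

*If they hold, elimination computes an optimal strategy and the common value in polynomial time. If they fail, computing $V_c$ is NP-hard, and no algorithm approximates $V_e$ to a prescribed accuracy.*

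*Proof.* Apply the rules in any order until they stop, and call the result $\mathcal I'$.

Suppose $\mathcal I'$ is saturated and has no Bell chain. A realization of $\mathcal I$ is a realization of $\mathcal I'$ that ignores the new arcs and has zero utility at the new nodes. Proposition 1 gives ii), and hence iii). Its proof performs a fixed number of eliminations on tables of polynomial size.

Otherwise $\mathcal I'$ has a Bell chain or a forgotten variable. The realizations in Propositions 3 and 4 have polynomial size. By Proposition 2, it suffices to establish the claims for games and for coding problems, with gaps that survive a small $\varepsilon$.

*Advantage.* Example 1 and (A) have $V_e>V_c$. So iii) and ii) fail.

*NP-hardness.* Take a graph on $n$ vertices, none isolated. For a game, ask each player to give one of three colours to an independent uniform vertex. They lose if equal vertices get different colours or adjacent vertices get the same colour. The classical value is 1 if the graph is 3-colourable, and at most $1-n^{-2}$ otherwise.

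For a coding problem, let the channel map a vertex to a uniformly random incident edge. The classical value is 1 if there is an independent set of size $m$, and at most $1-1/(mn)$ otherwise.

*Uncomputability.* In (B), replace the question distribution $\mu$ by independent uniform questions and multiply the payoff by $\mu(x,y)$. This scales the value by a known positive factor, so approximating it would decide halting. For coding problems, an approximation algorithm would eventually certify every value below 1. By Lemma 3 it would enumerate the machines that do not halt, which is impossible. □

**Corollary 1.** *A PID satisfies the conditions of Theorem 1 if and only if its saturation has no Bell chain. It does so, in particular, if in every realization the same decision functions are optimal under all admissible linear orders.*

*Proof.* In a PID every chance variable of $F(D)$ is observed by $D$, so nothing is forgotten. For the second claim, each decision function uses only predecessors of its decision, since some admissible order places nothing else before it. The common strategy is therefore classical. It is optimal among nonsignalling strategies, as these are available under every order. □

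Thus welldefined scenarios are eliminable. Example 6 shows that the converse fails.

## 4 ALGORITHMS

Let the diagram have $n$ nodes. Rule 2 adds at most $\binom n2$ value nodes, and Rule 1 adds $O(n^3)$ arcs. After each addition, the variables that matter to a decision are found by one reachability search, as in Bayes-ball [Shachter, 1998]. We stop if a forgotten variable appears.

If saturation is reached, we consider each ordered pair $X,Y$ of chance variables. In the graph of neighbours we search for a path from a decision that has $X\in K(\cdot)$ and does not observe $Y$, to one that has $Y\in K(\cdot)$ and does not observe $X$. Its intermediate decisions must observe both. Eliminability is thus decided in time polynomial in the size of the graph.

For an eliminable diagram, the proof of Proposition 1 reads an elimination order from the graph. Equation (3) is applied in this order, and the decision functions are recovered in the opposite order. As usual, the tables may be exponential in the number of variables. For any other diagram, the test names the observations and decisions responsible, and Sections 3.3 and 3.4 turn them into an explicit realization with $V_e>V_c$.

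## 5 CONCLUSION

We have divided diagrams with additive utilities into two classes by a polynomial-time graphical test. In one class the decisions can be eliminated one at a time, and no nonsignalling resource changes the optimum. In the other, entanglement can raise the optimum, the classical problem is NP-hard, and the entangled problem is uncomputable. The only obstructions are forgotten variables and Bell chains.

Two cases remain open. First, our constructions need tags only for Bell chains with $k\ge2$. We do not know whether such chains give an advantage when entanglement is held at the decisions alone. Second, we have not treated a decision that sees another decision directly without seeing its observations, a situation studied for the value of information in [Carey et al., 2024].
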